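# Moment Stability Determines the Sample Complexity Exponent of Mode Clustering for Markov Jump Systems with Random Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a Markov jump ARX system must be observed before its $n$ modes can be clustered by their transition distributions, when the mode sequence is hidden and the noise is Gaussian with fixed variance. The modes are known and drawn independently from a smooth compactly supported density, all transition probabilities are of order $1/n$, and the input is bounded. The critical trajectory length is $n^{\gamma+o(1)}$, where

$$\gamma=\min\Big\{1+\kappa,\ 3+\frac{\kappa-2}{d}\Big\}.$$

Here $d$ is the autoregressive order, and $\kappa$, assumed positive, is the supremum of the orders of the stable moments. Above this length, with a deterministic input, a polynomial-time algorithm estimates the transition matrix in spectral norm and recovers almost all of a well-conditioned partition. Below it, no estimator beats random guessing on balanced planted instances, even with adaptive bounded inputs. For $d\ge2$ the formula changes branch exactly at the boundary of mean-square stability. If every moment is stable, no polynomial length suffices on these instances.

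## 1 Introduction

A Markov jump system switches among $n$ linear modes according to a Markov chain. When $n$ is large, it is useful to group modes that share a transition distribution, because the transition matrix can then be replaced by one of small rank. Du, Ozay and Balzano [1] posed the problem of finding these groups from input-output data, with known dynamics and a hidden mode sequence. They decode the active mode at each step and apply spectral clustering to the decoded transitions.

Their guarantee requires the fraction of decoding mistakes to be below $1/(2n)$. At a fixed noise level, however, the outputs predicted by different modes crowd together, and this fraction tends to one (Section 4.2). It is then unclear whether a trajectory of polynomial length contains the partition at all.

We answer this question for random modes, dense transition matrices and Gaussian noise. The answer depends on the dynamics only through the order $d$ and the moment stability index $\kappa$. **The larger $\kappa$ is, the more data are needed.**

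The following heuristic explains the exponent.

- Random switching occasionally amplifies the output. It has size $R$ for a fraction of time of about $R^{-\kappa}$.
- At size $R\le n$, one observation narrows the active mode down to about $n/R$ candidates. A transition involves two modes, and carries about $(R/n)^2$ units of information on the $n$ cluster labels.
- Observations of size $R$ resolve the autoregressive coefficients only to precision $1/R$. Separating $n$ points in $\mathbb R^d$ therefore requires $R\ge n^{1/d}$.

Together these suggest

$$N\approx\min_{n^{1/d}\le R\le n}n^3R^{\kappa-2}=n^{\gamma}.$$

If $\kappa<2$, one should wait for excursions so large that the modes can be decoded. If $\kappa>2$ and $d\ge2$, one should use much smaller excursions, where decoding still fails, and combine them as in tomography. We prove matching upper and lower bounds on the exponent in both regimes.

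### 1.1 Prior Work

The model, the error measure and the final clustering step come from [1], which builds on [2]. The sequel [3] reduces the dynamics as well, but takes the transition matrix as given. The identification bounds of [4] assume observed modes. For a directly observed block Markov chain, Sanders, Proutière and Yun [5] show that almost exact clustering is possible once $N/n\to\infty$. Recent sharp results for two-state hidden Markov models [6] cluster time points rather than states.

Transition matrices of hidden Markov models can be estimated from moments of consecutive observations [7, 8], and our estimator is of this type. Those guarantees depend on the conditioning of the emission laws, which degenerates here as $n$ grows.

Power tails of randomly switched recursions go back to Kesten [9]; see [10] for autoregressions. The connection between random coefficients and tomography is developed in [11]. Holzmann and Meister [12] show that the tail of an exogenous i.i.d. design governs the rate for estimating a coefficient density. Here the system generates its own design, and the target is the transition law among $n$ individual modes. We know of no earlier result that relates the cost of mode clustering to stability.

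The proofs use standard forms of decoupling [13], filter contraction [14], moment matching for Gaussian mixtures [15], and information bounds by covering [16].

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $L=\log n$, and $g$ for the standard normal density. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $e_i$ is a coordinate vector. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Constants $C,c>0$ may depend on all fixed parameters, but not on $n$.

### 2.2 Preliminaries

Fix $d\ge1$ and $n_c\ge0$. As in [1], let

$$y_t=w_{X_t}^\top\phi_t+\xi_t,\qquad \phi_t=(x_t,v_t),$$

where $x_t=(y_{t-1},\dots,y_{t-d})$ and $v_t=(u_{t-1},\dots,u_{t-n_c})$. Write $w_k=(a_k,c_k)$ with $a_k\in\mathbb R^d$. The hidden sequence $X_t$ is a Markov chain on $[n]$ with transition matrix $P$.

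The noise is i.i.d. centered Gaussian with fixed known variance, independent of the chain and the modes. After rescaling, the variance is one. The initial state $x_1$ is fixed, and $|u_t|\le u_{\max}$ for all $t$. A vector $v$ is *admissible* if its entries satisfy this bound.

**(A1)** The modes $w_1,\dots,w_n$ are i.i.d. with law $\mu$, independently of the chain. The law $\mu$ has a $C^\infty$ density supported in $\{|w|\le W\}$, where $W\ge1$.

**(A2)** For a fixed $\Gamma$, all entries satisfy $1/(\Gamma n)\le P(i,j)\le\Gamma/n$.

Let $A(w)$ be the companion matrix, so that $A(w)x=(a^\top x,x(1),\dots,x(d-1))$. Let $\Pi_m$ be a product of $m$ independent copies of $A(w)$, with $w\sim\mu$. Define

$$\Lambda(p)=\lim_{m\to\infty}\frac1m\log\mathbb E\|\Pi_m\|^p,\qquad \kappa=\sup\{p>0:\Lambda(p)<0\}.$$

The limit exists by submultiplicativity. Mean-square stability means $\Lambda(2)<0$, which is equivalent to $\kappa>2$.

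**(A3)** Some positive moment is stable, that is, $\kappa\in(0,\infty]$.

### 2.3 Problem Formulation

A Markov matrix $\bar P$ is *$r$-aggregatable* if its rows are constant on each set of a partition $\Omega_1,\dots,\Omega_r$ of $[n]$. Suppose $P=\bar P+\Delta$, where $\bar P$ is $r$-aggregatable and has rank $r$. Given the modes and the inputs and outputs up to time $N$, we want to recover the partition. We ask how fast $N$ must grow with $n$.

## 3 Our Approach

The algorithm uses only large excursions of the output. Its *decoding version* applies the decoder of [1], $\hat X_t=\arg\min_k|y_t-w_k^\top\phi_t|$. Its *scoring version* gives every mode a signed score.

To define the scores, put $\beta_0=1/(8W)$. Fix smooth, even, nonnegative functions $\vartheta_1$ and $\vartheta_2$, supported on $1\le|\alpha|\le2$ and $\beta_0\le|\alpha|\le2\beta_0$ respectively. Normalize them so that $\int\vartheta_m(\alpha)e^{-\alpha^2/2}d\alpha=1$, and set

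$$K_m(s)=\int\vartheta_m(\alpha)e^{\mathrm i\alpha s}d\alpha,\qquad \bar K_m=K_m*g.$$

These are real Schwartz functions with $\bar K_m(0)=1$, so the active mode has expected score one. Removing low frequencies cancels the smooth background of the other modes. Using two separate bands cancels the leading effect of $y_t$ also appearing in $\phi_{t+1}$.

> **Algorithm 1: Mode clustering from excursions**
>
> **Input:** the trajectory, the modes, $W$, $r$, and $\epsilon\in(0,1/(2d)]$.
>
> Run the following versions and use whichever completes its $M$ trials first.
>
> - Decoding: $R=n^{1+2\epsilon}$ and $M=\lceil n^{1+\epsilon}\rceil$.
> - Scoring, only if $d\ge2$: $R=n^{1/d+\epsilon}$ and $M=\lceil n^{3+\epsilon}/R^2\rceil$.
>
> **1.** Greedily select the earliest times $\tau_1<\dots<\tau_M$, at least $d+3$ apart, with $RL\le|x_{\tau_m}|\le RL^2$.
>
> **2.** For trial $m$, put $t=\tau_m+d+1$. Accept the trial if $R\le|y_s|\le RL^3$ for all $\tau_m\le s<t$. A rejected trial has $Z_m=0$. An accepted trial has
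> $$Z_m=\mathbf 1\{|y_t|\ge n^{1+\epsilon}\}\,e_{\hat X_t}e_{\hat X_{t+1}}^\top\ \ \text{(decoding)},\qquad Z_m=\psi\psi'^\top\ \ \text{(scoring)},$$
> where $\psi_i=K_1(y_t-w_i^\top\phi_t)$ and $\psi'_j=K_2(y_{t+1}-w_j^\top\phi_{t+1})$.
>
> **3.** Set $\hat F=M^{-1}\sum_mZ_m$, $\ \hat\nu_i=\max\{\sum_j\hat F(i,j),\,1/(nL)\}$, and $\hat P=\operatorname{diag}(\hat\nu)^{-1}\hat F$.
>
> **4.** Apply $k$-means with $r$ centers to the rows of the matrix of the $r$ leading left singular vectors of $\hat P$.
>
> **Output:** $\hat P$ and the partition $\hat\Omega_1,\dots,\hat\Omega_r$.

The algorithm does not use $\kappa$ or $\Gamma$. Steps 1–3 take $O(N+Mn^2)$ arithmetic operations and kernel evaluations.

## 4 Theoretical Guarantees

### 4.1 Relevant Definitions

**Definition 1 (Misclustering rate [1]).** Minimizing over permutations $\pi$ of $[r]$, set

$$\mathrm{MR}=\min_\pi\sum_{b=1}^r\frac{|\Omega_b\setminus\hat\Omega_{\pi(b)}|}{|\Omega_b|}.$$

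For equal clusters, random guessing gives $\mathrm{MR}=r-1-o(1)$.

**Definition 2 (Planted model).** Fix $r\ge2$ and an invertible doubly stochastic $r\times r$ matrix $Q$ with positive entries. For $n$ divisible by $r$, choose $z\in[r]^n$ uniformly among the *balanced* labelings, which use each label $n/r$ times. This choice is independent of the modes. Let $X_0$ be uniform, and set

$$P_z(i,j)=\frac rnQ(z_i,z_j),\qquad \Omega_b=\{i:z_i=b\}.$$

This model satisfies (A2), with $\Delta=0$ and $\sigma_r(P_z)=\sigma_r(Q)$.

**Definition 3 (Critical exponent).** Let $\gamma(p)=1+p$ for $p\le2$, and $\gamma(p)=3+(p-2)/d$ for $p\ge2$. Put $\gamma=\gamma(\kappa)$, with $\gamma=\infty$ if $\kappa=\infty$.

### 4.2 Main Results

Probabilities below are over the modes and the trajectory, and also over $z$ in the planted model.

**Theorem 1.** *Assume (A1)–(A3), $\kappa<\infty$, and a deterministic bounded input, which may be zero. Let $X_0$ be arbitrary and fix $\epsilon\in(0,1/(2d)]$. If $N\ge n^{\gamma+(2\kappa+4)\epsilon}$, then w.h.p., uniformly in $P$ and the input, Algorithm 1 completes and*

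$$\|\hat P-P\|\le n^{-\epsilon/3}.$$

*Suppose also that $P=\bar P+\Delta$ as in Section 2.3, that the $k$-means objective is minimized within a factor $1+\epsilon_1$, and that $\|\Delta\|+n^{-\epsilon/3}\le\sigma_r(\bar P)/(8\sqrt{(2+\epsilon_1)r})$. Then, on the same event,*

$$\mathrm{MR}\le64(2+\epsilon_1)r\left(\frac{\|\Delta\|+n^{-\epsilon/3}}{\sigma_r(\bar P)}\right)^2.$$

The first conclusion needs no cluster structure. The next theorem shows that the exponent cannot be lowered, whatever the computational budget.

**Theorem 2.** *Assume (A1), (A3) and the planted model. Allow each bounded input to depend on the modes, the outputs seen so far, and independent randomness. Fix $\gamma'<\gamma$ and $\delta>0$. If $N\le n^{\gamma'}$, then every estimator has $\mathrm{MR}\ge r-1-\delta$ w.h.p.*

In the planted model with $\kappa<\infty$, the best misclustering rate therefore drops from that of random guessing to $o(1)$ as $\log N/\log n$ crosses $\gamma$. The threshold does not depend on $r$, $Q$, $n_c$, the input bound or the noise variance. For $\kappa=\infty$, Theorem 2 applies to every polynomial length.

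**Remark.** Under (A1)–(A3), the conditional probability that $\hat X_t=X_t$, given the past, is at most

$$\frac\Gamma n\int\max_kg(y-w_k^\top\phi_t)\,dy\le\frac{C(1+|x_t|)}n.$$

Lemma 8(a) below bounds a positive moment of $|x_t|$. Hence the fraction of decoding mistakes tends to one, and the guarantee of [1] does not apply.

## 5 Examples

These examples are analytic; we report no simulations.

**First-order systems.** For $d=1$, $\Lambda(p)=\log\mathbb E|a|^p$. If $\mathbb E\log|a|<0$ and $\mathbb P(|a|>1)>0$, then $\kappa$ is the positive root of $\mathbb E|a|^\kappa=1$, and $\gamma=1+\kappa$.

**Mean-square stable systems.** Let the coordinates of $a$ be independent and symmetric, with $\sum_i\mathbb Ea(i)^2<1$ and $\mathbb P(|a(1)|>1)>0$. The homogeneous recursion with i.i.d. coefficients satisfies

$$\mathbb Ey_t^2=\sum_i\mathbb Ea(i)^2\,\mathbb Ey_{t-i}^2,\qquad \mathbb E|y_t|^p\ge\mathbb E|a(1)|^p\,\mathbb E|y_{t-1}|^p\quad(p\ge1).$$

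Thus $2<\kappa<\infty$. For instance, $d=3$ and $\kappa=8$ give $\gamma=5$, while the bound for the decoding version has exponent $9$.

**Uniformly stable systems.** If $\sum_i|a(i)|<1$ on the support of $\mu$, then $\kappa=\infty$. The planted partition cannot be found from polynomially many observations.

## 6 Conclusions & Future Work

Under (A1)–(A3), with Gaussian noise and bounded inputs, we have found the optimal exponent for mode clustering with a hidden mode sequence. Several questions remain open: (i) the factors hidden in $n^{o(1)}$; (ii) the exponent for classifying every mode correctly, where unusually close modes may matter; (iii) unknown dynamics or sparse transition matrices; (iv) unbounded feedback, which can change $\kappa$ and so trade stability for faster learning.

## A Technical Lemmas

Let $\mathcal F_t$ contain the model parameters, any external randomness, and the hidden and observed history through time $t$. Thus $\phi_{t+1}$ is $\mathcal F_t$-measurable.

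We use a convention from random matrix theory. For $Y\ge0$ and deterministic $B\ge n^{-C}$, write $Y\prec B$ if

$$(\mathbb EY^q)^{1/q}\le C_{q,\epsilon'}\,n^{\epsilon'}B\qquad\text{for all }q\ge1,\ \epsilon'>0.$$

This implies $Y\le n^{o(1)}B$ w.h.p. Uniform bounds of this kind are preserved by products and averages. Taking $q$ large shows that they are also preserved by maxima over polynomially many indices, and by conditioning on an event of probability at least $n^{-C}$.

They therefore pass to suprema over polynomially bounded sets of fixed dimension, whenever the Lipschitz constant is polynomially bounded. We call this the *net argument*.

### A.1 Lemmas on Random Modes

By (A1), for $\phi=(x,v)$ with $x\ne0$, the variable $w^\top\phi$ has density at most $C/|x|$.

**Lemma 3.** *The following hold w.h.p.*

*(a) For every $\phi=(x,v)$ with $x\ne0$ and every interval $I$,*
$$\#\{k:w_k^\top\phi\in I\}\le C(n|I|/|x|+L).$$

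*(b) Call $k$ crowded at $\phi$ if $|(w_k-w_i)^\top\phi|\le2L$ for some $i\ne k$. For all admissible $v$ and $n^{1+\epsilon}\le|x|\le n^3$, at most $CLn^{1-\epsilon}$ modes are crowded.*

**Proof.** Slabs form a class of finite VC dimension. The relative deviation inequality [17, Section 5] shows that w.h.p. every slab $S$ has empirical measure at most $2\mu(S)+CL/n$. This gives (a).

For (b), fix $\phi$ and call two modes neighbors if their projections are within $3L$. Reveal the modes in order. The number with an earlier neighbor is dominated by a binomial variable with mean $CLn^{1-\epsilon}$.

The remaining modes are pairwise more than $3L$ apart on a line, so any mode neighbors at most two of them. Hence the number of modes with a neighbor is at most three times the number with an earlier neighbor. Apply Chernoff's bound on a $1$-net of regressors. The gap between $2L$ and $3L$ absorbs the approximation. ∎

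Summing (a) over unit intervals gives, for any fixed Schwartz function $K$,

$$\sum_k|K(y-w_k^\top\phi)|\le C(n/|x|+L).\tag{1}$$

Together with (A2), this bounds the conditional density of $y_s$ given $\mathcal F_{s-1}$ by

$$C(1/|x_s|+L/n).\tag{2}$$

Conditioning on $\xi_s$ and applying (a) also gives

$$\mathbb P(|y_s|\le\lambda|x_s|\mid\mathcal F_{s-1})\le C(\lambda+L/n).\tag{3}$$

In Lemmas 4–7 we assume $d\ge2$ and $n^{1/d}\le R\le n$.

**Lemma 4.** *Let $f_1,f_2$ satisfy $|f_m|\le C$ and $\mathbb E|f_m(w)|\le C/R$, with negligible means. For deterministic coefficients bounded by one,*

$$\Big|\sum_kb_kf_1(w_k)\Big|\prec\sqrt{n/R},\qquad \Big|\sum_{k,l}b_{kl}f_1(w_k)f_2(w_l)\Big|\prec n/R.$$

**Proof.** We may center both functions at negligible cost. The martingale Rosenthal inequality [18] states that, for $q\ge2$,

$$\Big\|\sum_lD_l\Big\|_{L^q}\le C_q\Big\|\Big(\sum_l\mathbb E[D_l^2\mid\text{past}]\Big)^{1/2}\Big\|_{L^q}+C_q\big\|\max_l|D_l|\big\|_{L^q}.$$

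Since $n/R\ge1$, this gives the first bound. It also gives $\sum_k|f_1(w_k)|\prec n/R$, which controls the terms $k=l$ in the second sum.

For $k<l$, take $D_l=f_2(w_l)\sum_{k<l}b_{kl}f_1(w_k)$. The inner sums are $\prec\sqrt{n/R}$, so the conditional variances sum to $\prec(n/R)^2$. The terms $k>l$ are treated symmetrically. ∎

**Lemma 5.** *For $m=1,2$,*

$$\sup_v\sup_{|\zeta|=1}\int_{|x|\le RL^4}\int_{\mathbb R}\Big|\sum_i\zeta_iK_m(y-w_i^\top\phi)\Big|^2dy\,dx\prec R^d.$$

**Proof.** By Plancherel, the inner integral is $2\pi\int\vartheta_m(\alpha)^2|\sum_i\zeta_ie^{-\mathrm i\alpha w_i^\top\phi}|^2d\alpha$. Bound the indicator of the ball by $Ce^{-|x|^2/(2R^2L^8)}$, expand the square, and integrate in $x$. Since $|\alpha|\ge\beta_0$, the result is at most

$$C(RL^4)^d\max_i\sum_je^{-\beta_0^2R^2|a_i-a_j|^2/2}.$$

Given $a_i$, the terms $j\ne i$ are independent, lie in $[0,1]$, and have total mean at most $CnR^{-d}\le C$. The maximum is therefore $\prec1$. ∎

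The next lemma is where the scale $n^{1/d}$ enters the bias of the scoring version.

**Lemma 6.** *Let $\theta$ range over a probability space with measure $\mathsf m$. Let $\phi_\theta=(x_\theta,v)$, where $v$ is fixed and $x_\theta$ has density at most $R^{-d}$. Let $q_\theta$ be real functions, not depending on the modes, with Fourier support in $\{\beta_0\le|\beta|\le2\}$. Suppose $\|q_\theta\|_\infty\le\eta$ and $\|q_\theta\|_2^2\le R\eta^2$. Then*

$$\eta^{-2}\sup_{|\zeta|=1}\int\Big|\sum_j\zeta_jq_\theta(w_j^\top\phi_\theta)\Big|^2\mathsf m(d\theta)\prec1+nR^{1-d}.$$

**Proof.** The functions $Y_j(\theta)=q_\theta(w_j^\top\phi_\theta)$ are i.i.d. elements of $L^2(\mathsf m)$ of norm at most $\eta$. The supremum equals $\|\sum_jY_j\otimes Y_j\|$.

We first bound their second moment operator. For $\mathbb Ef(w)^2\le1$, define $\Phi(\omega)=\mathbb E[f(w)e^{\mathrm i\omega^\top w}]$. Fourier inversion and Cauchy–Schwarz give

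$$|\mathbb E[f(w_1)Y_1(\theta)]|^2\le CR\eta^2\int_{\beta_0\le|\beta|\le2}|\Phi(\beta x_\theta,\beta v)|^2d\beta.$$

Apply Plancherel in $a$ and Cauchy–Schwarz in $c$. Because the marginal density of $a$ is bounded, $\int_{\mathbb R^d}|\Phi(\omega,\beta v)|^2d\omega\le C$. Integrating over $\theta$ and taking the supremum over $f$ yields

$$\|\mathbb E\,Y_1\otimes Y_1\|\le CR^{1-d}\eta^2.$$

Now use [19, Lemma 1], which also holds in separable Hilbert spaces. For i.i.d. vectors with $\|Y_j\|\le B$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$, it states that

$$\mathbb P\Big(\Big\|\frac1n\sum_jY_j\otimes Y_j-\mathbb E\,Y_1\otimes Y_1\Big\|\ge s\Big)\le4n^2e^{-ns^2/(B^2(16+8s))}.$$

Apply it to $Y_j/\big(\eta\sqrt{CR^{1-d}+1/n}\big)$, for which $B^2\le n$. ∎

### A.2 Lemma on the Bias of the Scores

Let $\mathcal B=\{x:R\le|x(i)|\le RL^3\text{ for all }i\}$, and let $\langle\cdot\rangle$ denote the uniform average over $\mathcal B$. Let $G_h(x)$ be the conditional mean of $\psi\psi'^\top$ when $X_{t-1}=h$ and $x_t=x$, with fixed modes and inputs $v_t=v$, $v_{t+1}=v'$.

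**Lemma 7.** *Put $\delta_R=(R^{-1}+nR^{-d})^{1/2}$. With $v,v'$ ranging over admissible vectors,*

$$\max_h\sup_{v,v'}\sup_{|\zeta|=|\zeta'|=1}\Big\langle\big|\zeta^\top\big(G_h(x)-\operatorname{diag}(P(h,:))P\big)\zeta'\big|\Big\rangle\prec\frac{\delta_R}n.$$

**Proof.** By the net argument, we may fix $h,v,v'$. Write

$$\phi=(x,v),\qquad\phi'=(y,x(1),\dots,x(d-1),v'),\qquad g_k=g(y-w_k^\top\phi).$$

Since $d\ge2$, both regressors have an autoregressive part of norm at least $R$. The Fourier transform of $\mu$ is negligible at frequencies of size at least $\beta_0R$. Hence, for every $s$, the functions $w\mapsto\bar K_1(w^\top\phi-s)$ and $w\mapsto\bar K_2(w^\top\phi'-s)$ satisfy the hypotheses of Lemma 4.

Summing over $X_t=k$ and $X_{t+1}=l$ gives

$$G_h(x)(i,j)=\sum_{k,l}P(h,k)P(k,l)\int g_k\,K_1(y-w_i^\top\phi)\,\bar K_2((w_l-w_j)^\top\phi')\,dy.$$

The term $(k,l)=(i,j)$ equals $P(h,i)P(i,j)$. Let $H$ collect the terms with $l=j$ and $k\ne i$. Let $T$ collect those with $l\ne j$.

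*Step 1: the matrix $H$.* Let $S\subset[n]$ contain each index independently with probability $1/2$. For a fixed column $j$,

$$\zeta^\top He_j=\mathbb E_S\sum_{i\in S}\zeta_iq_x(w_i^\top\phi),\qquad q_x(s)=4\sum_{k\notin S}P(h,k)P(k,j)\bar K_1(w_k^\top\phi-s).$$

Lemma 4 and the net argument give $\sup|q_x(s)|\prec n^{-3/2}R^{-1/2}$ over $x\in\mathcal B$ and $|s|\le RL^5$. Outside this range of $s$, the function is negligible in both $L^\infty$ and $L^2$.

Condition on $S$ and the modes outside it. Lemma 6 then applies to the modes in $S$, with $\eta\prec n^{-3/2}R^{-1/2}$. By Jensen's inequality,

$$\sup_\zeta\langle|\zeta^\top He_j|^2\rangle\prec n^{-3}\delta_R^2.$$

Since $|\zeta^\top H\zeta'|^2\le\sum_j|\zeta^\top He_j|^2$, the contribution of $H$ is $\prec\delta_R/n$.

*Step 2: centering $T$.* Let $f(y)=\mathbb E_{w\sim\mu}\,g(y-w^\top\phi)$. As a function of $y$, the product

$$K_1(y-w_i^\top\phi)\,\bar K_2((w_l-w_j)^\top\phi')$$

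is a superposition, with bounded total weight, of the frequencies $\alpha+\beta(a_l(1)-a_j(1))$. These have modulus at least $1-4\beta_0W=1/2$. At such a frequency $\omega$, the Fourier transform of $f$ is $e^{-\omega^2/2}\mathbb Ee^{\mathrm i\omega w^\top\phi}$, which is negligible.

We may therefore replace $g_k$ by $g_k^\circ=g_k-f$. Up to a negligible error,

$$\zeta^\top T\zeta'=\int\Big(\sum_i\zeta_iK_1(y-w_i^\top\phi)\Big)\Big(\sum_j\zeta'_jD_j\Big)dy,$$

where

$$D_j=\sum_k\sum_{l\ne j}P(h,k)P(k,l)\,g_k^\circ\,\bar K_2((w_l-w_j)^\top\phi').$$

The region $|y|>RL^4$ contributes negligibly. By Cauchy–Schwarz and Lemma 5, it remains to prove

$$\sup_{|\zeta'|=1}\Big\langle\int_{|y|\le RL^4}\Big|\sum_j\zeta'_jD_j\Big|^2dy\Big\rangle\prec\frac{\delta_R^2}{n^2}.\tag{4}$$

*Step 3: the terms $k=j$ in $D_j$.* These equal $P(h,j)g_j^\circ J_j$, where $J_j=\sum_{l\ne j}P(j,l)\bar K_2((w_l-w_j)^\top\phi')$. Conditioning on $w_j$, Lemma 4 and the net argument give $\sup_{j,x,y}|J_j|\prec(nR)^{-1/2}$. Also,

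$$\Big(\sum_j|\zeta'_jg_j^\circ|\Big)^2\le\Big(\sum_j|g_j^\circ|\Big)\Big(\sum_j\zeta_j'^2|g_j^\circ|\Big).$$

The first factor is uniformly $\prec n/R$, as in the proof of Lemma 4. The second has $y$-integral at most $2$. These terms contribute $\prec n^{-2}R^{-2}$ to (4).

*Step 4: the terms $k\ne j$.* Put $\lambda_{kl}=8$ for $k\ne l$ and $\lambda_{kk}=4$. The remaining part of $\sum_j\zeta_j'D_j$ equals $\mathbb E_S\sum_{j\in S}\zeta'_jq_{x,y}(w_j^\top\phi')$, where

$$q_{x,y}(s)=\sum_{k,l\notin S}\lambda_{kl}P(h,k)P(k,l)\,g_k^\circ\,\bar K_2(w_l^\top\phi'-s).$$

The bilinear bound of Lemma 4 and the net argument give $\sup|q_{x,y}(s)|\prec1/(nR)$. The tails $|s|>RL^5$ are again negligible.

Let $\theta=(x,y)$ be uniform on $\mathcal B\times[-RL^4,RL^4]$. The autoregressive part of $\phi'$ then has density at most $R^{-d}$. Applying Lemma 6 conditionally, as in Step 1, bounds the contribution to (4) by

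$$\prec R\,(nR)^{-2}(1+nR^{1-d})=\delta_R^2/n^2.\qquad∎$$

### A.3 Lemma on Excursions

**Lemma 8.** *Fix $p>0$. W.h.p. over the modes, uniformly in $P$ satisfying (A2), the following hold for every bounded causal input.*

*(a) If $p<\kappa$, then for all $t\ge1$, $k\ge0$ and $0\le p'\le p$,*
$$\mathbb E[(1+|x_{t+k}|)^{p'}\mid\mathcal F_{t-1}]\le C(1+|x_t|)^{p'}.$$

*(b) If $p>\kappa$ and $n^{1/d}\le\rho\le n^3$, then on $\{|x_t|<\rho\}$,*
$$\mathbb P\big(\rho\le|x_s|\le\rho L\text{ for some }t<s\le t+CL\ \big|\ \mathcal F_{t-1}\big)\ge c\rho^{-p}.$$

**Proof.** We first compare the chain with i.i.d. switching. For fixed $m$, w.h.p.,

$$\max_h\sup_{|\theta|=1}\Big|\mathbb E\big[|A(w_{X_m})\cdots A(w_{X_1})\theta|^p\mid X_0=h,w_{1:n}\big]-\mathbb E|\Pi_m\theta|^p\Big|=o(1).\tag{5}$$

Indeed, a path repeats a mode with probability at most $m^2\Gamma/n$, so the difference has mean $O(1/n)$. A path visits a given mode with probability at most $m\Gamma/n$, so changing one $w_k$ changes the difference by $O(1/n)$. McDiarmid's inequality, a union bound over $h$, and equicontinuity in $\theta$ prove (5).

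Over $m$ steps, $x_{t+m}$ equals the corresponding matrix product applied to $x_t$, plus a term bounded by $C(1+\sum_{s=t}^{t+m-1}|\xi_s|)$. We will use $(s+s')^p\le2s^p+C_ps'^p$ for $s,s'\ge0$.

(a) By Jensen's inequality, $\Lambda(p)<0$. Choose $m$ with $\mathbb E\|\Pi_m\|^p\le1/8$. Then (5) gives

$$\mathbb E[|x_{t+m}|^p\mid\mathcal F_{t-1}]\le\tfrac12|x_t|^p+C.$$

Iterate this, and use $|x_{s+1}|\le C(1+|x_s|)+|\xi_s|$ for the remaining steps. Jensen's inequality handles $p'<p$.

(b) The function $\Lambda$ is convex, negative somewhere below $\kappa$, and nonnegative above $\kappa$. Hence $\Lambda(p)>0$.

For a unit vector $\theta$, the vector $\Pi_d\theta$ has a density, because each new coordinate has a conditional density. By compactness, $\mathbb E|\theta'^\top\Pi_d\theta|^p\ge c$ for all unit $\theta,\theta'$. Take $\theta'$ to be a top right singular vector of the product of the other $m-d$ factors. This gives

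$$\inf_{|\theta|=1}\mathbb E|\Pi_m\theta|^p\ge c\,\mathbb E\|\Pi_{m-d}\|^p.$$

Choose $m$ so that the right side is at least $7$. By (5),

$$\mathbb E[|x_{t+m}|^p\mid\mathcal F_{t-1}]\ge3|x_t|^p-C_0.$$

Set $V(x)=|x|^p-C_0/2$ and $x^{(j)}=x_{t+1+jm}$. Then $3^{-j}V(x^{(j)})$ is a submartingale. Whatever the past, the Gaussian noise gives $V(x^{(0)})\ge1$ with probability at least $c$.

Condition on such a history. Let $\tau$ be the first $j$ with $|x^{(j)}|\ge\rho$, and let $J=\lceil\log_3(2\rho^p)\rceil$. If $\tau=0$, the level is already reached. Otherwise optional stopping gives

$$1\le3^{-J}\rho^p+\mathbb E[|x^{(\tau)}|^p;\tau\le J]\le\tfrac12+C\rho^p\,\mathbb P(\tau\le J)+o(1).$$

The last step holds because $|x^{(\tau)}|\le C\rho$ unless a noise variable exceeds $\rho$, and that event contributes negligibly.

Thus level $\rho$ is reached within $CL$ steps with probability at least $c\rho^{-p}$. At the first crossing, the norm is at most $C\rho\le\rho L$, except with negligible probability. ∎

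### A.4 Lemmas on Random Partitions

In this subsection the modes are arbitrary points with $|w_k|\le W$. For a balanced labeling $z$, with $g_k=g(y-w_k^\top\phi)$, define

$$f_b=\frac rn\sum_{k:z_k=b}g_k,\qquad \bar f=\frac1n\sum_kg_k,\qquad \ell_z=(f_b/\bar f)_{b\in[r]}.$$

The entries of $\ell_z$ are positive and sum to $r$. Put $\chi(x)=\min\{1,(1+|x|)/n\}$.

**Lemma 9.** *For a uniform balanced labeling,*

$$\sup_{x,\ v\text{ admissible}}\ \frac1{\chi(x)}\int|\ell_z-\mathbf 1|^2\bar f\,dy\prec1.$$

**Proof.** The integral is bounded by a constant, so it suffices to consider $|x|\le n$. First take independent uniform labels. Then

$$f_b-\bar f=\frac1n\sum_k(r\mathbf 1\{z_k=b\}-1)g_k.$$

By Hoeffding's inequality, its $L^{2q}$ norm is at most $C_qn^{-1}(\sum_kg_k^2)^{1/2}\le C_q(\bar f\max_kg_k/n)^{1/2}$. Minkowski's inequality now gives

$$\Big\|\int\frac{(f_b-\bar f)^2}{\bar f}dy\Big\|_{L^q}\le\frac{C_q}n\int\max_kg_k\,dy\le\frac{C_q(1+|x|)}n.$$

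Condition on balance, which has probability at least $(n+1)^{-r}$. To finish, apply the net argument. The integral is Lipschitz in $\phi$, because $(s,s')\mapsto(s-s')^2/s'$ is Lipschitz on $\{0\le s\le rs'\}$ and $\phi\mapsto g_k$ is Lipschitz into $L^1(dy)$. ∎

**Lemma 10.** *Let $1\le R_0\le n^{1/d}$. The balanced labelings can be divided into at most $\exp(R_0^dL^C)$ classes with the following property. If $z,z'$ are in the same class, then $\int|\ell_z-\ell_{z'}|^2\bar f\,dy$ is negligible, uniformly over $|x|\le R_0$ and admissible $v$.*

**Proof.** Divide the range of $a$ into $O(R_0^d)$ cubes of side $1/R_0$. For $a_k$ in a cube with center $a^\circ$, put $\tilde w_k=(R_0(a_k-a^\circ),c_k)$. Then

$$w_k^\top\phi=(a^\circ)^\top x+\tilde w_k^\top(x/R_0,v),$$

and both vectors in the last product are bounded.

Let $J=\lceil L^2\rceil$. Expand $g_k$ about $y-(a^\circ)^\top x$ to degree $J-1$. Fourier inversion gives $\|g^{(j)}\|_\infty\le(2^jj!)^{1/2}$. The remainder is therefore at most $C^J/\sqrt{J!}\le e^{-J}$. The absolute values of the coefficients of the monomials in $\tilde w_k$ sum to at most $\sum_jC^j/\sqrt{j!}=O(1)$.

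For every cube, label $b$ and multi-index $\alpha$ of degree below $J$, record

$$\frac rn\sum_{k\text{ in the cube},\ z_k=b}\tilde w_k^\alpha$$

to precision $e^{-J}$. There are at most $CR_0^dJ^{d+n_c}$ such numbers, each bounded by $C^J$. Let a class consist of the labelings with the same record. This gives the stated count.

Within a class, $\sup_y|f_b-f'_b|\le CR_0^de^{-J}$. Both densities have negligible mass outside $|y|\le n^2$, so their $L^1$ distance is negligible. Finally, $(f_b-f_b')^2/\bar f\le r|f_b-f'_b|$. ∎

## B Proofs for Main Theorems

### B.1 Proof for Theorem 1

Fix modes for which the high-probability conclusions above hold, reading each $\prec$ as $\le n^{o(1)}$. We analyze each version of Algorithm 1 on an indefinitely extended trajectory.

**Step 1: enough trials occur.** Put $p=\kappa+\epsilon$ and $\rho=RL$. Divide the first $M\rho^pL^4$ steps into epochs of length $\lceil L^2\rceil$.

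By Lemma 8(a), applied with any exponent below $\kappa$, we have $\sup_t\mathbb P(|x_t|\ge\rho)=o(1)$. So w.h.p. at least half of the epochs start below $\rho$. By Lemma 8(b), each such epoch visits $[\rho,\rho L]$ during its first $CL$ steps with conditional probability at least $c\rho^{-p}$.

Comparison with a binomial variable of mean $cML^2$ shows that w.h.p. at least $M$ epochs contain such a visit. These visits are more than $d+3$ steps apart, so the greedy rule completes $M$ trials.

The length used is $MR^pL^{p+4}$. This is at most

$$n^{1+\kappa+(2\kappa+4)\epsilon}\ \ \text{(decoding)},\qquad n^{3+(\kappa-2)/d+(2\kappa+4)\epsilon}\ \ \text{(scoring)}.$$

For $d=1$ we have $\gamma=1+\kappa$. In all cases, therefore, some version finishes by time $N$.

**Step 2: the target of a trial.** Consider a trial starting at $\tau$, and let $t=\tau+d+1$. In Steps 2–4 we condition on $\mathcal F_{\tau-1}$.

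Apply (3) $d+1$ times with $\lambda=L^{-1/(d+1)}$. With probability $1-o(1)$, all of $y_\tau,\dots,y_{t-1}$ have modulus at least $R$. With probability $1-o(1)$, they also have modulus at most $CRL^2\le RL^3$. Thus the acceptance event $\mathcal A$ has probability at least $1/2$.

Define $\nu(i)=\mathbb P(\mathcal A,X_t=i)$. Since $\mathcal A\in\mathcal F_{t-1}$, (A2) gives $\nu(i)\ge1/(2\Gamma n)$. We show that in both versions

$$\|\mathbb EZ-\operatorname{diag}(\nu)P\|\le n^{-1-\epsilon/2+o(1)}.\tag{6}$$

We also find deterministic bounds $B\ge\|Z\|$ and $V\ge\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$.

**Step 3: the scoring version.** Here $R\le n$. On $\mathcal A$, all of $x_\tau,\dots,x_{t+1}$ have norm at least $R$. For $x_{t+1}$ this uses $d\ge2$. By (2), each successive output has conditional density at most $CL/R$.

Let $\rho_h(x)$ be the subprobability density of $x_t$ on $\mathcal A\cap\{X_{t-1}=h\}$. It is supported on $\mathcal B$. Bound the densities of $y_\tau,\dots,y_{t-2}$ by $CL/R$, and the conditional probability of mode $h$ by $\Gamma/n$. Then integrate $g(y_{t-1}-w_h^\top\phi_{t-1})$ over $y_\tau$, whose coefficient is $a_h(d)$. This gives

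$$\sup_x\rho_h(x)\le\Big(\frac{CL}R\Big)^d\frac\Gamma n\min\Big\{\frac1{|a_h(d)|},\,2RL^3\Big\}.$$

Apply Lemma 3(a) to dyadic ranges of $|a_h(d)|$ to obtain $\sum_h\sup_x\rho_h\le L^CR^{-d}$.

Now $\mathbb EZ=\sum_h\int\rho_hG_h\,dx$ and $\nu=\sum_h(\int\rho_h)P(h,:)$. The volume of $\mathcal B$ is at most $L^CR^d$. Lemma 7 therefore bounds the left side of (6) by $n^{-1+o(1)}\delta_R$. Since $\delta_R\le2n^{-\epsilon/2}$, this proves (6).

By (1), both $|\psi|^2$ and $|\psi'|^2$ are at most $CLn/R$ on $\mathcal A$. So we can take $B=CLn/R$.

On $\mathcal A$, each of $(x_t,y_t)$ and $(x_{t+1},y_{t+1})$ has subprobability density at most $(CL/R)^{d+1}$. Both states have norm at most $RL^4$, except with negligible probability. Lemma 5 gives

$$\|\mathbb E\mathbf 1_{\mathcal A}\psi\psi^\top\|+\|\mathbb E\mathbf 1_{\mathcal A}\psi'\psi'^\top\|\le n^{o(1)}/R.$$

Hence we can take $V=n^{1+o(1)}/R^2$.

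**Step 4: the decoding version.** If $|\xi_s|\le L$ and $\hat X_s=i$, then $|(w_{X_s}-w_i)^\top\phi_s|\le2L$. For $n^{1+\epsilon}\le|x_s|\le n^3$, Lemma 3 and (A2) thus give

$$\mathbb P(\hat X_s=i\mid\mathcal F_{s-1})\le CL/n,\qquad \mathbb P(\hat X_s\ne X_s\mid\mathcal F_{s-1})\le CLn^{-\epsilon}.$$

On $\mathcal A$ these bounds apply at $s=t$. They apply at $s=t+1$ whenever $|y_t|\ge n^{1+\epsilon}$, apart from a negligible event. By (3), $\mathbb P(\mathcal A,|y_t|<n^{1+\epsilon})\le Cn^{-\epsilon}$.

Compare $\mathbb EZ$ with $\operatorname{diag}(\nu)P=\mathbb E[\mathbf 1_{\mathcal A}e_{X_t}e_{X_{t+1}}^\top]$. Both have entries at most $CL^2/n^2$. The absolute entries of their difference sum to at most $CLn^{-\epsilon}$. Its squared Frobenius norm is therefore at most $CL^3n^{-2-\epsilon}$, which proves (6).

The matrices $ZZ^\top$ and $Z^\top Z$ are diagonal, so we can take $B=1$ and $V=CL^2/n$.

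**Step 5: concentration.** The matrices $D_m=Z_m-\mathbb E[Z_m\mid\mathcal F_{\tau_m-1}]$ are martingale differences, because each trial ends before the next starts. We set $D_m=0$ if $\tau_m=\infty$. The matrix Freedman inequality [20] gives

$$\mathbb P\Big(\Big\|\sum_mD_m\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{MV+2Bs/3}\Big).$$

In both versions, $\sqrt{VL/M}+BL/M\le n^{-1-\epsilon/2+o(1)}$. Let $\bar\nu$ be the average of the $M$ vectors $\nu$, and put $F=\operatorname{diag}(\bar\nu)P$. By (6), w.h.p. any version that completes satisfies

$$\|\hat F-F\|\le n^{-1-\epsilon/2+o(1)}.$$

Since $F\mathbf 1=\bar\nu$ and $\bar\nu_i\ge1/(nL)$ for large $n$, we have $|\hat\nu-\bar\nu|\le\sqrt n\,\|\hat F-F\|$. Moreover,

$$\hat P-P=\operatorname{diag}(\hat\nu)^{-1}\big[\hat F-F+\operatorname{diag}(\bar\nu-\hat\nu)P\big].$$

Each row of $P$ has norm at most $\Gamma/\sqrt n$. Bounding the last term by its Frobenius norm yields

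$$\|\hat P-P\|\le(1+\Gamma)nL\,\|\hat F-F\|\le n^{-\epsilon/3}.$$

**Step 6: clustering.** We use [1, Lemma 15], whose proof does not require the perturbed matrix to be stochastic. It shows that if $\|\hat P-\bar P\|\le\sigma_r(\bar P)/(8\sqrt{(2+\epsilon_1)r})$, then the last step of Algorithm 1 satisfies

$$\mathrm{MR}\le64(2+\epsilon_1)r\,\|\hat P-\bar P\|^2/\sigma_r(\bar P)^2.$$

Substituting $\|\hat P-\bar P\|\le\|\Delta\|+n^{-\epsilon/3}$ completes the proof. ∎

### B.2 Proof for Theorem 2

The plan is to show that labelings in the same class of Lemma 10 produce trajectory laws at divergence $o(n)$, and that there are only $e^{o(n)}$ classes.

All bounds are uniform in the input policy and the estimator. By conditioning on their external randomness, we may assume both are deterministic. Choose $p\in(0,\kappa)$ with $\gamma(p)>\gamma'$. Then choose $\epsilon\in(0,1/d)$ with $(p+3)\epsilon<\gamma(p)-\gamma'$. Put

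$$R_0=n^{1/d-\epsilon},\qquad\chi_0(x)=\chi(x)\mathbf 1\{|x|>R_0\}.$$

Call $(w_{1:n},z)$ *good* if Lemma 8(a) holds for $P_z$ and the supremum in Lemma 9 is at most $n^\epsilon$. The pair is good w.h.p. For fixed modes, Lemma 10 gives $e^{o(n)}$ classes. Choose a good representative in every class that has one.

Let $z$ be good, let $z'$ be its representative, and abbreviate $\ell=\ell_z$ and $\ell'=\ell_{z'}$. For a negligible $\iota_n$,

$$\int\big(|\ell-\mathbf 1|^2+|\ell'-\mathbf 1|^2\big)\bar f\le2n^\epsilon\chi(x),\qquad \int|\ell-\ell'|^2\bar f\le4n^\epsilon\chi_0(x)+\iota_n.\tag{7}$$

**Step 1: the filters.** The active cluster follows the chain $Q$. Given the cluster sequence, the active modes are independent and uniform in their clusters.

Let $\pi_t$ be the law of the active cluster given the outputs before time $t$, computed under $z$. Define $\pi'_t$ from the same data under $z'$. With $\ell_t=\ell(y_t,\phi_t)$ and $\circ$ the entrywise product,

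$$\pi_1=\mathbf 1/r,\qquad \pi_{t+1}=\frac{Q^\top(\pi_t\circ\ell_t)}{\pi_t^\top\ell_t}.$$

All filter entries are at least $\min_{b,b'}Q(b,b')>0$. On this set, Hilbert's projective metric is equivalent to the Euclidean metric, and the update is Lipschitz in $\ell_t$. Multiplication by $\ell_t$ preserves the projective metric. By Birkhoff's theorem, the positive matrix $Q^\top$ contracts it by a factor $\lambda<1$; see [14].

Since $Q$ is doubly stochastic, the constant sequence $\ell_t=\mathbf 1$ produces the constant filter $\mathbf 1/r$. Iteration and Cauchy–Schwarz now give

$$|\pi_t-\pi'_t|^2\le C\sum_{s<t}\lambda^{t-s}|\ell_s-\ell'_s|^2,\qquad |\pi'_t-\mathbf 1/r|^2\le C\sum_{s<t}\lambda^{t-s}|\ell'_s-\mathbf 1|^2.\tag{8}$$

**Step 2: the divergence of one observation.** The two predictive densities of $y_t$ are $\bar f\,\pi_t^\top\ell$ and $\bar f\,\pi_t'^\top\ell'$. The second is at least $c\bar f$. The entries of $\pi_t-\pi_t'$ sum to zero, as do those of $\ell-\ell'$. Hence

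$$\pi_t^\top\ell-\pi_t'^\top\ell'=(\pi_t-\pi'_t)^\top(\ell-\mathbf 1)+(\pi'_t-\mathbf 1/r)^\top(\ell-\ell').$$

Let $\mathrm{KL}_t$ be the expected Kullback–Leibler divergence of these densities, with expectations under $z$. Bound it by the chi-square divergence and use (7) and (8):

$$\mathrm{KL}_t\le Cn^\epsilon\sum_{s<t}\lambda^{t-s}\,\mathbb E\Big[|\ell_s-\ell'_s|^2\chi(x_t)+|\ell'_s-\mathbf 1|^2\chi_0(x_t)\Big]+C\iota_n.\tag{9}$$

**Step 3: using stability.** Write $m=1+|x|$. We have bounds $\chi\le A_1m^{p_1}$ and $\chi_0\le A_0m^{p_0}$ with $p_0+p_1=p$, namely

$$\chi,\chi_0\le(m/n)^{p/2}\quad(p\le2),\qquad\quad \chi\le\frac mn,\quad\chi_0\le\frac{R_0^{2-p}m^{p-1}}n\quad(p>2).$$

In both cases $A_0A_1\le n^{1-\gamma(p)+p\epsilon}$.

Put $m_t=1+|x_t|$. For $s<t$, Lemma 8(a) gives $\mathbb E[m_t^{p_1}\mid\mathcal F_s]\le Cm_{s+1}^{p_1}$. Also $m_{s+1}\le Cm_s+|\xi_s|$, and the event $|\xi_s|>L$ contributes negligibly. Given $\mathcal F_{s-1}$, the density of $y_s$ is at most $r\bar f$. Using (7) and omitting negligible terms,

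$$\begin{aligned}\mathbb E\big[|\ell_s-\ell'_s|^2\chi(x_t)\big]&\le CA_1L^p\,\mathbb E\big[|\ell_s-\ell'_s|^2m_s^{p_1}\big]\\&\le CA_1L^pn^\epsilon\,\mathbb E\big[\chi_0(x_s)m_s^{p_1}\big]\\&\le CA_0A_1L^pn^\epsilon\,\mathbb Em_s^p.\end{aligned}$$

By Lemma 8(a), $\mathbb Em_s^p\le C$. The other term of (9) obeys the same bound, with the roles of $\chi$ and $\chi_0$ exchanged.

The inputs are functions of the observed past, so they add no divergence. By the chain rule, the divergence between the two trajectory laws is

$$\sum_{t\le N}\mathrm{KL}_t\le N\,n^{1-\gamma(p)+(p+3)\epsilon}=o(n).\tag{10}$$

**Step 4: the partition cannot be found.** Condition on the pair being good. Let $\mathsf P$ be the resulting law of the modes, the labels and the data. Let $\mathsf P'$ keep the same law of modes and labels, but generate the data from the representative $z'$. By (10), $\mathrm{KL}(\mathsf P\|\mathsf P')=o(n)$.

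Let $\mathcal S=\{\mathrm{MR}<r-1-\delta\}$. On this event, the estimate agrees with $z$ on more than $(1+\delta)n/r$ modes after a permutation of labels. For any fixed estimate, Hoeffding's inequality and conditioning on balance bound the prior probability of this by

$$r!\,(n+1)^re^{-2\delta^2n/r^2}.$$

Under $\mathsf P'$, given the modes, the data depend on $z$ only through its class. A union bound over the $e^{o(n)}$ classes gives $\mathsf P'(\mathcal S)\le e^{-cn}$. The data processing inequality then yields

$$\mathsf P(\mathcal S)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf P')+\log2}{\log(1/\mathsf P'(\mathcal S))}=o(1).$$

Since the pair is good w.h.p., the theorem follows. ∎
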